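\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Bregman Plug-and-Play for Poisson Inverse Problems:\\ a Sharp Convergence Threshold Independent of the Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bregman Plug-and-Play (B-PnP) restores an image from photon counts by alternating a mirror step on the Poisson likelihood with a learned denoiser. Its convergence theorem requires a convex denoising potential and a data weight $\lambda$ with $\lambda L_f<1$, where the relative smoothness constant $L_f$ grows with the observed counts. We replace both requirements by one inequality $\lambda<\lambda^\star$. The threshold $\lambda^\star$ depends only on the denoiser and on the sensitivity of the detector. It measures the convexity of the potential in logarithmic coordinates, on bright pixels only. It is infinite for convex potentials, and it is at least the inverse of the peak count per pixel for any network with saturated inputs. We add an explicit safeguard to B-PnP, which is never triggered under the earlier hypotheses, and prove convergence to a B-PnP fixed point below the threshold, however large $\lambda L_f$ is. The threshold is sharp: approximate fixed points can be found with polynomially many denoiser calls when $\lambda\le\lambda^\star$, while exponentially many may be necessary once $\lambda$ is allowed to exceed $\lambda^\star$ by any fixed factor.
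\end{abstract}

\section{Introduction}

In photon-limited imaging, an image $x\in\Omega=\R^n_{++}$ is observed through counts $y\sim\mathcal P(\alpha Ax)$, with $A\in\R_+^{m\times n}$ and $\alpha>0$. A variational estimate of $x$ is obtained from
\begin{equation}\label{eq:problem}
\min_x\ \lambda f(x)+\phi(x),\qquad
f(x)=\sum_{i=1}^m \Big(y_i\log\frac{y_i}{\alpha(Ax)_i}+\alpha(Ax)_i-y_i\Big),
\end{equation}
where $\lambda>0$ weighs the data against a regularizer $\phi$. Plug-and-Play (PnP) methods \citep{venkat} access $\phi$ only through a denoiser. Since $\nabla f$ is not Lipschitz, \citet{source} work in the geometry of Burg's entropy $h(x)=-\sum_j\log x_j$. From a learned potential $g$, they define the Bregman Score Denoiser $\B(u)=u-u^2\nabla g(u)$ and the iteration
\begin{equation}\label{eq:bpnp}
\textbf{(B-PnP)}\qquad u_{k+1}=\frac{x_k}{1+\lambda x_k\nabla f(x_k)},\qquad x_{k+1}=\B(u_{k+1}).
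\end{equation}

Their Theorem~2 proves that \eqref{eq:bpnp} converges to a critical point of \eqref{eq:problem}, for an explicit $\phi$, under two main hypotheses. The first is that $\B$, as a function of the mirror variable $z=-1/u$, is the gradient of a \emph{convex} function $\eta$. The second is $\lambda L_f<1$, where $L_f$ is a NoLip constant, meaning that $L_fh-f$ is convex. The authors point out that the first hypothesis is hard to impose on a network. They also note that the second, with $L_f=\norm{y}_1$, excludes the values of $\lambda$ used in practice.

Our aim is a guarantee in which $L_f$, and the observation itself, no longer restrict $\lambda$. In Section~\ref{sec:prior} we rewrite the fixed points of \eqref{eq:bpnp} in logarithmic coordinates, where the part of $f$ that depends on $y$ is concave. This suggests a weak convexity condition on $\eta$, and a threshold $\lambda^\star$ that involves only the denoiser and the sensitivity $a=\alpha A^T\mathbf 1$.

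In Section~\ref{sec:pnp} we equip B-PnP with a safeguard that needs no inner solver. Theorem~\ref{thm:main} gives convergence to a fixed point of \eqref{eq:bpnp} for $\lambda<\lambda^\star$. Under the hypotheses of \citet{source}, the safeguarded iterates are exactly those of B-PnP. Theorem~\ref{thm:sharp} shows that no efficient deterministic algorithm has such a guarantee on a larger range $\lambda\le\rho\lambda^\star$ with $\rho>1$.

Section~\ref{sec:application} draws two consequences. With a proximal denoiser, every $\lambda>0$ is allowed. With a network whose inputs saturate at intensity $R$, no convexity is needed and every $\lambda<1/(R\norm{a}_\infty)$ is allowed. For deblurring, this bound is $1/(\alpha R)$, whatever the image size and the blur kernel.

\section{Related Works}

\noindent{\bf Poisson inverse problems}
\citet{bbt} proved the NoLip property with $L_f=\norm{y}_1$, and \citet{dragomir} lowered the constant to
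\begin{equation}\label{eq:Lstar}
L_*=\max_j\sum_{i:\,A_{ij}>0}y_i .
\end{equation}
No smaller value is valid (Appendix~\ref{app:main}). To our knowledge, the theorem of \citet{source} with $L_f=L_*$ is the best available guarantee for \eqref{eq:bpnp}. The likelihood also has the classical Expectation-Maximization (EM) majorant \citep{shepp}, which we use throughout. \citet{modrzyk} combine this majorant with a gradient-step denoiser, and \citet{adly} study variable Bregman majorants. These methods, like B-RED \citep{source} and the mirror descent of \citet{daniele}, minimize the likelihood plus a regularizer that can be evaluated at any given image. With the regularizer $g$, their limits solve $\lambda\nabla f+\nabla g=0$, which is a different equation from that of the B-PnP fixed points.

\smallskip\noindent{\bf Plug-and-Play with proximal denoisers}
The constraint on $\lambda$ is already present in the Euclidean analysis of \citet{proxpnp}. \citet{unconstrained} lift it by means of relaxed proximal gradient and Douglas--Rachford schemes, at the price of a bound on the Lipschitz constant of $\nabla g$. Their denoiser must be a proximal operator, and their schemes use a Lipschitz gradient or the proximal operator of $f$.

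\smallskip\noindent{\bf Merit functions and lower bounds}
Our merit function is inspired by the envelopes of splitting methods, in particular those of \citet{themelis} for differences of convex functions and of \citet{ahookhosh} in the Bregman setting. The idea of testing a candidate step on such a function comes from the same literature. Averaging EM surrogates is the principle of online EM \citep{cappe}. The passage from descent to convergence of the iterates follows \citet{abs}. \citet{bolte} and \citet{chen} develop it for Bregman proximal methods. Our lower bound is a reduction from the theorem of \citet{bcch} on min-max optimization.

\section{A weak convexity condition on the denoising prior}\label{sec:prior}

\noindent{\bf Notations}
Products, quotients, inequalities and scalar functions act on vectors coordinatewise, and $\norm{\cdot}$ is the Euclidean norm. The matrix $A$ has no zero row or column, so that $a\in\Omega$. We take $y\in\R^m_+$, and terms with a factor $y_i=0$ are zero. The Bregman divergence of $h$ is $D_h(x,u)=\sum_j (x_j/u_j-\log(x_j/u_j)-1)$. To a denoiser input $u\in\Omega$ we always attach
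\[
z=-1/u,\qquad x=\B(u),\qquad \xi=\log x .
\]

\begin{assumption}\label{ass:basic}
The potential $g:\Omega\to\R$ has a locally Lipschitz gradient, and $\B(\Omega)\subset\Omega$.
\end{assumption}

This assumption is in force in the whole paper. We set
\begin{equation}\label{eq:eta}
\eta(z)=\sum_j\log u_j-n-g(u),\qquad \Psi(u)=\lambda f(x)+g(u)-D_h(x,u).
\end{equation}
Then $\nabla\eta(z)=x$, and $\nabla^2\eta$ exists almost everywhere. When $\eta$ is convex, \citet[Proposition~1]{source} show that $\phi(\B(u))=g(u)-D_h(\B(u),u)$, extended by $+\infty$ outside $\B(\Omega)$, is well defined, and that
\begin{equation}\label{eq:prox}
\B(u)\in\operatorname*{arg\,min}_{x'}\ \phi(x')+D_h(x',u).
\end{equation}
In that case $\Psi(u)=(\lambda f+\phi)(x)$. The function $\Psi$ remains defined when $\eta$ is not convex.

\subsection{Fixed points in logarithmic coordinates}

For $\zeta\in\R^n$, let
\[
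E(\zeta)=\lambda\sum_i y_i\Big(1+\log\frac{\alpha(Ae^\zeta)_i}{y_i}\Big)-\sum_j\zeta_j,
\qquad Y(x)=x\,A^T\Big(\frac{y}{Ax}\Big).
\]
The entry $Y(x)_j$ is the number of counts that the EM algorithm attributes to pixel $j$. The function $E$ is convex for all $A$ and $y$, and $\nabla E(\zeta)=\lambda Y(e^\zeta)-1$. From $\lambda f(x)-h(x)=\lambda\ip{a}{x}-E(\log x)$ we obtain
\begin{equation}\label{eq:Psi}
\Psi(u)=\ip{x}{z+\lambda a}-\eta(z)-E(\xi).
\end{equation}
We also define
\begin{equation}\label{eq:residual}
c(u)=x\,(z+\lambda a),\qquad r(u)=c(u)-\nabla E(\xi)=1-\frac xu+\lambda x\nabla f(x).
\end{equation}
The B-PnP step \eqref{eq:bpnp} reads $z\mapsto z-r(u)/x$. We call $u\in\Omega$ a \emph{fixed point} if $r(u)=0$.

At a fixed point, $\lambda Y(x)=1+c(u)$. Since $\nabla^2f(x)\preceq\diag(Y(x)/x^2)$, the curvature of the likelihood there is bounded by a quantity that can be read from the input and output of the denoiser. This is why a condition that ignores $y$ is possible.

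\subsection{The threshold}

\begin{definition}\label{def:threshold}
Given $\lambda\ge0$, pixel $j$ is \emph{bright} at $u$ if $\lambda a_ju_j>1$, that is, if $z_j+\lambda a_j>0$. Condition $\mathcal C(\lambda)$ holds if, for almost every $z<0$ and every $v\in\R^n$ supported on the bright pixels,
\begin{equation}\label{eq:C}
\ip{\nabla^2\eta(z)v}{v}+\sum_{j\ \mathrm{bright}}\frac{x_j}{z_j+\lambda a_j}\,v_j^2\ \ge\ 0 .
\end{equation}
The \emph{threshold} of the denoiser is $\lambda^\star=\sup\{\lambda\ge0:\ \mathcal C(\lambda)\text{ holds}\}\in[0,+\infty]$.
\end{definition}

By the chain rule, \eqref{eq:C} says that $\eta$ is convex in the variables $\log(z_j+\lambda a_j)$ of the bright pixels, the other pixels being frozen. Nothing is asked in the other directions. Decreasing $\lambda$ shrinks the set of bright pixels and increases the weights in \eqref{eq:C}, so $\mathcal C(\lambda)$ holds for every $\lambda<\lambda^\star$. If $\eta$ is convex, then $\lambda^\star=+\infty$.

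The algorithm uses this condition with a margin $\delta\in(0,1]$. For $t\in\R$, let
\begin{equation}\label{eq:weights}
\omega(t)=\max\{\delta(1+t),-t\},\qquad \mu(t)=t+\omega(t)=\max\{(1+\delta)t+\delta,\,0\}.
\end{equation}
The function $\omega$ is $1$-Lipschitz and $\omega\ge\delta/2$.

\begin{assumption}\label{ass:margin}
For almost every $z<0$ and every $d\in\R^n$, with $\mu=\mu(c(u))$,
\[
\Big\langle\nabla^2\eta(z)\frac{\mu d}{x},\frac{\mu d}{x}\Big\rangle\ \ge\ -(1-\delta)\ip{d}{\mu d}.
\]
\end{assumption}

\begin{proposition}[Proof in Appendix~\ref{app:margin}]\label{prop:margin}
Assumption~\ref{ass:margin} holds in each of the following cases.
\begin{itemize}
\item[(i)] The function $\eta$ is convex, and $\lambda>0$ and $\delta\in(0,1]$ are arbitrary.
\item[(ii)] $\B(u)\ge u/\Lambda$ on $\Omega$ for some $\Lambda\ge1$, $\mathcal C(\bar\lambda)$ holds for some $\bar\lambda>\lambda$, and $\delta\le(1-\lambda/\bar\lambda)/(2\Lambda)$.
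\end{itemize}
In particular, if $\B(u)\ge u/\Lambda$, it holds for every $\lambda<\lambda^\star$, with a margin $\delta$ that does not depend on $y$.
\end{proposition}

\section{Plug-and-Play image restoration below the threshold}\label{sec:pnp}

We build a merit function in Section~\ref{ssec:merit}, state the convergence theorem in Section~\ref{ssec:algo}, and show in Section~\ref{ssec:sharp} that its range is optimal.

\subsection{Merit function}\label{ssec:merit}

Let $T_\zeta=E(\zeta)+\ip{\nabla E(\zeta)}{\cdot-\zeta}$ be the tangent of $E$ at $\zeta$. Replacing $E$ by a tangent gives the EM majorant of $f$. A \emph{model} $\ell$ is a convex combination of tangents. It is an affine minorant of $E$, stored as a slope $q\in\R^n$ and one scalar. A \emph{state} is a pair $(u,\ell)$ with $u\in\Omega$.

Let $\kappa:\R\to\R$ satisfy $\kappa''=1/\omega$, with Bregman divergence
\[
D_\kappa(q,c)=\sum_j\int_{q_j}^{c_j}\frac{t-q_j}{\omega(t)}\,dt\ \ge 0 .
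\]
As $\omega$ is piecewise affine, $\kappa'$ and $D_\kappa$ have closed forms. With $c=c(u)$, the \emph{merit function} and the \emph{gap} are
\begin{align}
W(u,\ell)&=\ip{x}{z+\lambda a}-\eta(z)-\ell(\xi)+D_\kappa(q,c),\label{eq:W}\\
\Gamma(u,\ell)&=W(u,\ell)-\Psi(u)=(E-\ell)(\xi)+D_\kappa(q,c)\ \ge0 .\label{eq:gap}
\end{align}
The gap vanishes exactly when $u$ is a fixed point and $\ell=T_\xi$.

\subsection{Safeguarded Bregman Plug-and-Play (SB-PnP)}\label{ssec:algo}

Start from any $u_0\in\Omega$ and $\ell_0=T_{\xi_0}$. Given the current state $(u,\ell)$, with merit $W$ and gap $\Gamma$, the next state $(u',\ell')$, with $u'=-1/z'$, is chosen as follows.
\begin{enumerate}
\item \textbf{B-PnP step.} Set
\begin{equation}\label{eq:plain}
z'=z-r(u)/x,\qquad \ell'=T_\xi .
\end{equation}
Accept if $z'<0$ and $W(u',\ell')\le W-\Gamma/2$.
\item \textbf{Safeguard.} Otherwise, compute $d=(c-q)/\omega(c)$ and $\zeta=\xi+\kappa'(c)-\kappa'(q)$. For $\theta=1,\frac12,\frac14,\dots$, set
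\begin{equation}\label{eq:safe}
z'=z-\theta\,(\mu(c)+\theta)\,d/x,\qquad \ell'=(1-\theta)\ell+\theta T_\zeta .
\end{equation}
Accept the first $\theta$ for which $z'<0$ and $W(u',\ell')\le W-\theta^3\Gamma$.
\end{enumerate}
A trial costs at most one evaluation of $(g,\nabla g)$, which we count as one denoiser call. An iteration also needs at most two products with $A$ and two with $A^T$. We write $W_k$ and $\Gamma_k$ for the merit and the gap of the $k$-th state.

Below, \emph{definable} means definable in an o-minimal structure that contains the exponential. This covers semi-algebraic potentials and networks with softplus activations (Appendix~\ref{app:defs}).

\begin{thm}[Proof in Appendix~\ref{app:main}]\label{thm:main}
Under Assumptions~\ref{ass:basic} and~\ref{ass:margin}, the following holds for every observation $y$ and every $u_0\in\Omega$.
\begin{itemize}
\item[(i)] Each iteration of SB-PnP ends after finitely many trials, $(W_k)$ is non-increasing, and every cluster point of $(u_k)$ in $\Omega$ is a fixed point.
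\item[(ii)] Suppose that $g$ is definable and that $(u_k)$ has a cluster point $u^*\in\Omega$, as is the case when $\Psi$ has compact sublevel sets. Then $(u_k)$ and $(x_k)$ have finite length and converge to $u^*$ and $x^*=\B(u^*)$. Moreover $W_k\to\Psi(u^*)$ and
\[
\min_{0\le k\le K}D_h(x_{k+1},x_k)=o(1/K^2).
\]
If $\eta$ is convex, $x^*$ is a critical point of $\lambda f+\phi$.
\item[(iii)] If $\eta$ is convex, the B-PnP step is accepted at every iteration where $\lambda Y(x_k)<1$. In particular, if also $\lambda L_f<1$, then SB-PnP and B-PnP generate the same sequence.
\end{itemize}
\end{thm}

\begin{remark}
For Poisson problems and locally Lipschitz $\nabla g$, Theorem~\ref{thm:main} contains \citet[Theorem~2]{source}. Indeed, their Assumption~1 keeps $(x_k)$ in a compact subset of $\Omega$, and \eqref{eq:bpnp} then does the same for $(u_k)$. The rate $o(1/K^2)$, in place of their $O(1/K)$, is a standard by-product of finite length.
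\end{remark}

\begin{remark}
Some modification of B-PnP is unavoidable. Take $n=m=1$, $A=\alpha=1$ and $g=0$, so that $\eta$ is convex. Then \eqref{eq:bpnp} becomes $1/u_{k+1}=(1-\lambda y)/u_k+\lambda$. For $\lambda y>2$, every nonconstant orbit leaves $\Omega$.
\end{remark}

\subsection{Optimality of the threshold}\label{ssec:sharp}

To count denoiser calls we need quantitative regularity. We say that $\B$ is \emph{$\Lambda$-regular} on a set if, for all $u,u'$ in this set,
\[
u/\Lambda\le\B(u)\le\Lambda u,\qquad \norm{\log\B(u)-\log\B(u')}\le\Lambda\norm{\log u-\log u'} .
\]
A problem with starting point $u_0$ has \emph{size at most $S$} if $\B$ is $\Lambda$-regular on $\Omega$ and
\[
n+\Lambda+\lambda\norm{y}_1+\lambda f(x_0)+g(u_0)-\inf g\ \le\ S .
\]

\begin{thm}[Proof in Appendix~\ref{app:sharp}]\label{thm:sharp}
Consider the task of finding $u\in\Omega$ with $\norm{r(u)}\le\varepsilon$, where $\varepsilon\in(0,1]$ and $g$ is accessed through denoiser calls.
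\begin{itemize}
\item[(i)] On problems of size at most $S$ with $\lambda\le\lambda^\star$, the task can be solved with a number of calls polynomial in $S$ and $1/\varepsilon$.
\item[(ii)] Fix $\rho>1$. For even $n$, there is a family of problems of size $O(n)$ with $\lambda\le\rho\lambda^\star$ on which, for some $\varepsilon=n^{-O(1)}$, every deterministic algorithm needs $2^{n^{\Omega(1)}}$ calls in the worst case. In this family $A=\id$, $\alpha=\lambda=1$, $y\in\{0,2\}^n$, and $\Psi$ has compact sublevel sets.
\end{itemize}
\end{thm}

Part (ii) is a worst-case statement. A particular denoiser may still behave well beyond its threshold.

\section{Application to Poisson inverse problems}\label{sec:application}

\subsection{Proximal denoisers}

When the denoiser is a Bregman proximal operator, the constraint on $\lambda$ disappears. So does the requirement that the mirror step in \eqref{eq:bpnp} stay in $\Omega$.

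\begin{corollary}[Proof in Appendix~\ref{app:cor}]\label{cor:prox}
Let $g$ be definable and $\eta$ strictly convex, and let $\phi$ be lower semicontinuous and bounded below. For all $\lambda>0$, $\delta\in(0,1]$, $A$, $y$ and $u_0$, the SB-PnP iterates $x_k$ converge to a critical point of $\lambda f+\phi$.
\end{corollary}

\subsection{Denoisers without a convexity constraint}

We say that $g$ is \emph{saturated at $R$} if $g(u)=g(\min(u,R))$. A smooth network acquires this property when its input goes through a $\mathcal C^2$ piecewise polynomial clipping function. The clipping can be the identity up to any level below $R$, and the resulting potential has a Lipschitz gradient. We also add a small multiple of the identity to the denoiser, which keeps the iterates away from the boundary of $\Omega$. No hypothesis on the iterates is then left.

\begin{corollary}[Proof in Appendix~\ref{app:cor}]\label{cor:net}
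Let $g$ be definable and saturated at $R$, with a Lipschitz gradient. For $\epsilon\in(0,1]$, the denoiser $\B+\epsilon\id$ has potential $g+\epsilon h$ and threshold $\lambda^\star\ge1/(R\norm{a}_\infty)$. If
\[
\lambda R\norm{a}_\infty<1\qquad\text{and}\qquad 0<\delta\le\tfrac{\epsilon}{2}\,(1-\lambda R\norm{a}_\infty),
\]
then SB-PnP with this denoiser converges to a fixed point for every $y$ and every $u_0\in\Omega$.
\end{corollary}

\noindent{\bf Poisson deblurring}
For a normalized blur with periodic boundary conditions, $a=\alpha\mathbf 1$ and the condition is $\lambda\alpha R<1$. By comparison, $\norm{y}_1$ has mean $\alpha$ times the total intensity of the image, about $10^5\alpha$ for a $256\times256$ color image of mean intensity $1/2$. The constant $L_*$ in \eqref{eq:Lstar} still adds up the counts over the whole support of the kernel. Both earlier bounds also require $\eta$ to be convex.

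\section{Conclusion}

For Poisson problems, the range of data weights for which B-PnP fixed points can be computed need not shrink as counts accumulate. Convexity of the denoising potential in logarithmic coordinates, on bright pixels, is sufficient for all observations, and the resulting threshold is sharp in the worst case. The analysis is specific to the Poisson likelihood and Burg's entropy, and it does not describe sequences that tend to the boundary of $\Omega$. We have not optimized the polynomial bounds, nor evaluated the safeguard numerically.

\appendix

\section{Definitions and quoted results}\label{app:defs}

\noindent{\bf Kurdyka--{\L}ojasiewicz (KL) inequality}
The real field with the exponential is o-minimal \citep{wilkie}. Sums, products, compositions and derivatives of functions definable in a given structure are definable in it. Hence $\Psi$ is definable whenever $g$ is. We write $\partial$ for the limiting subdifferential, and a point is critical when its subdifferential contains $0$.

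Let $\Phi$ be definable and locally Lipschitz near $\bar w$. By \citet{bdls} and \citet{abrs}, there are $\bar t>0$ and a continuous concave function $\varphi$ on $[0,\bar t)$, with $\varphi(0)=0$, of class $\mathcal C^1$ with $\varphi'>0$ on $(0,\bar t)$, such that
\begin{equation}\label{eq:KL}
\varphi'(\Phi(w)-\Phi(\bar w))\operatorname{dist}(0,\partial\Phi(w))\ge1
\end{equation}
for all $w$ near $\bar w$ with $0<\Phi(w)-\Phi(\bar w)<\bar t$.

\smallskip\noindent{\bf Min-max stationary points}
Let $P:[0,1]^{2N}\to[-1,1]$ be such that $P$ and $\nabla P$ are $1$-Lipschitz. Put $G_j=\partial_jP$ for $j\le N$ and $G_j=-\partial_jP$ for $j>N$. A point $w\in[0,1]^{2N}$ is \emph{$\varepsilon_0$-stationary} if
\begin{equation}\label{eq:minmax}
G_j(w)(w_j-t)\le\varepsilon_0\qquad\text{for all $j$ and all $t\in[0,1]$.}
\end{equation}

\begin{thm}[{\citealp[Theorem~6.1]{bcch}}]\label{thm:bcch}
For some $\varepsilon_0=N^{-O(1)}$, every deterministic algorithm that finds an $\varepsilon_0$-stationary point of every such $P$ makes $2^{N^{\Omega(1)}}$ queries to $P$ and $\nabla P$ in the worst case.
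\end{thm}

\section{Proof of Proposition~\ref{prop:margin}}\label{app:margin}

In case (i), the left side in Assumption~\ref{ass:margin} is nonnegative and the right side is nonpositive.

In case (ii), let $t=1-\lambda/\bar\lambda$ and $\bar c=x(z+\bar\lambda a)$. Then
\[
c=(1-t)\bar c-t\,x/u\le(1-t)\bar c-t/\Lambda .
\]
As $\delta\le t/\Lambda$, we get $(1+\delta)c+\delta\le(1+\delta)(1-t)\bar c$. As $\delta\le t/2$, we have $(1+\delta)(1-t)\le1-\delta$. Therefore $\mu\le(1-\delta)\max(\bar c,0)$. The vector $v=\mu d/x$ is thus supported on the pixels that are bright for $\bar\lambda$, and $\mathcal C(\bar\lambda)$ gives
\[
\ip{\nabla^2\eta(z)v}{v}\ge-\sum_{j:\,\bar c_j>0}\frac{\mu_j^2d_j^2}{\bar c_j}\ge-(1-\delta)\ip{d}{\mu d}.
\]
For the last statement, pick any $\bar\lambda\in(\lambda,\lambda^\star)$. \qed

\section{The safeguarded algorithm}

\subsection{Analysis of one iteration}\label{app:iteration}

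We call a state $(u,\ell)$ \emph{$M$-bounded} if $n$, $1/\delta$, $\lambda\norm{y}_1$ and $\norm{c(u)}$ are at most $M$, and $\B$ is $M$-regular on $\{u':\norm{\log u'-\log u}\le1\}$. By Assumption~\ref{ass:basic}, all states with $u$ in a given compact subset of $\Omega$ are $M$-bounded for a common $M$.

In this subsection we fix an $M$-bounded state and write $\mu=\mu(c)$ and $F=E-\ell\ge0$. The letter $C\ge1$, like the constants in $O(\cdot)$, denotes a quantity bounded by a universal polynomial in $M$. It may increase from line to line.

Since $Y\ge0$ and $\sum_jY_j=\norm{y}_1$, every gradient of $E$, and hence the slope of every model, has norm at most $\lambda\norm{y}_1+\sqrt n$. It follows that $q$, $d$ and $\mu$ have norm at most $C$.

\begin{lemma}\label{lem:gap}
We have $\norm{\nabla F}^2\le CF$ on $\R^n$, and
\[
\norm{d}^2+\norm{r(u)}^2\le C\Gamma,\qquad \Gamma\le C\big(\norm{d}^2+F(\zeta)\big).
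\]
\end{lemma}

\begin{proof}
At a point $w$, the Hessian of $E$ is $\lambda\sum_iy_i(\diag(\pi_i)-\pi_i\pi_i^T)$, where $\pi_i$ is the probability vector with entries $A_{ij}e^{w_j}/(Ae^w)_i$. It lies between $0$ and $L\id$, with $L=\lambda\norm{y}_1$. A nonnegative function on $\R^n$ with $L$-Lipschitz gradient satisfies $\norm{\nabla F}^2\le2LF$. Consequently
\begin{equation}\label{eq:Fcompare}
F(\xi)\le F(\zeta)+\sqrt{2LF(\zeta)}\,\norm{\xi-\zeta}+\tfrac L2\norm{\xi-\zeta}^2\le2F(\zeta)+L\norm{\xi-\zeta}^2 .
\end{equation}
Between $q_j$ and $c_j$ we have $\delta/2\le\omega\le C$. So the four quantities $D_\kappa(q,c)$, $\norm{c-q}^2$, $\norm{d}^2$ and $\norm{\zeta-\xi}^2$ agree up to a factor $C$. The first displayed bound follows from \eqref{eq:gap} and $r(u)=(c-q)-\nabla F(\xi)$. The second follows from \eqref{eq:gap} and \eqref{eq:Fcompare}.
\end{proof}

Both steps of the algorithm have the form $z_p=z+p/x$ for some $p\in\R^n$. Put $u_p=-1/z_p$, so that $u/u_p=1-pu/x$. On a ball $\norm{p}\le1/C$, we have $u_p\in\Omega$, and the regularity of $\B$ shows that, with $x_p=\B(u_p)$, the maps
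\begin{equation}\label{eq:lip}
p\mapsto\log u_p,\qquad p\mapsto\log x_p,\qquad p\mapsto x_p/x,\qquad p\mapsto c(u_p)=(x_p/x)(c+p)
\end{equation}
are $C$-Lipschitz.

\begin{lemma}\label{lem:descent}
If $\theta\le1/C$, the trial \eqref{eq:safe} satisfies $z'<0$ and
\[
W(u',\ell')-W(u,\ell)\le-\tfrac14\theta^2\big(\norm{d}^2+F(\zeta)\big).
\]
\end{lemma}

\begin{proof}
Here $z'=z_p$ with $p=-\theta\mu d-\theta^2d$. For $\theta\le1/C$, the ball of radius $2\norm{p}$ lies in the ball where \eqref{eq:lip} applies, and in particular $z'<0$. Let $\Delta\xi$, $\Delta c$ and $\Delta q=\theta\nabla F(\zeta)$ be the increments of $\xi$, $c$ and $q$.

\smallskip\noindent\emph{Step 1: expansion of the merit function.}
We have
\begin{align*}
&\big[\ip{x'}{z'+\lambda a}-\eta(z')\big]-\big[\ip{x}{z+\lambda a}-\eta(z)\big]\\
&\qquad=\ip{c}{e^{\Delta\xi}-1}+\int_0^1\Big\langle\frac{x_p-x_{sp}}{x},p\Big\rangle ds
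=\ip{c}{\Delta\xi}+O(\norm{p}^2).
\end{align*}
The affine function $\ell'-\ell$ has slope $\Delta q$ and value $\theta F(\zeta)$ at $\zeta$. Hence
\[
\ell'(\xi')-\ell(\xi)=\ip{q}{\Delta\xi}+\theta F(\zeta)+\ip{\Delta q}{\xi-\zeta}+\ip{\Delta q}{\Delta\xi}.
\]
The gradient of $D_\kappa$ at $(q,c)$ is $(\kappa'(q)-\kappa'(c),(c-q)/\omega(c))=(\xi-\zeta,d)$. This gradient is $C$-Lipschitz on the bounded region considered, so
\[
D_\kappa(q',c')-D_\kappa(q,c)=\ip{\Delta q}{\xi-\zeta}+\ip{d}{\Delta c}+O(\norm{\Delta q}^2+\norm{p}^2).
\]
Finally, $\Delta c=e^{\Delta\xi}(c+p)-c=c\,\Delta\xi+p+O(\norm{p}^2)$. We insert these formulas in \eqref{eq:W}. The terms $\ip{\Delta q}{\xi-\zeta}$ cancel, and $c-q+cd=(\omega(c)+c)d=\mu d$. This leaves
\begin{equation}\label{eq:expansion}
W(u',\ell')-W(u,\ell)=\ip{d}{p}+\ip{\mu d}{\Delta\xi}-\theta F(\zeta)+O(\norm{p}^2+\norm{\Delta q}^2).
\end{equation}

\smallskip\noindent\emph{Step 2: curvature of the denoiser.}
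Let $X=\diag(x)$. At almost every $\tilde p$ with $\norm{\tilde p}\le2\norm{p}$, the map $\tilde p\mapsto x_{\tilde p}/x$ has Jacobian $H=X^{-1}\nabla^2\eta(z_{\tilde p})X^{-1}$, of norm at most $C$. With $\tilde\mu=\mu(c(u_{\tilde p}))$ and $v=\tilde\mu d\,x/x_{\tilde p}$, Assumption~\ref{ass:margin} reads $\ip{Hv}{v}\ge-(1-\delta)\ip{d}{\tilde\mu d}$. By \eqref{eq:lip}, $\norm{\tilde\mu-\mu}\le C\norm{p}$ and $\norm{v-\mu d}\le C\norm{p}\norm{d}$. Using $\norm d\le C$, we obtain
\begin{equation}\label{eq:H}
\norm{H}\le C,\qquad \ip{H\mu d}{\mu d}\ge-(1-\delta)\ip{d}{\mu d}-C\norm{p}\norm{d}.
\end{equation}
These two inequalities define a compact convex set of matrices. Mollifying the map, integrating its Jacobian along $[0,p]$ and passing to the limit gives $x_p/x-1=\bar Hp$ for some $\bar H$ in this set. (If $p=0$, take $\bar H=0$.) Thus $\Delta\xi=\bar Hp+O(\norm{p}^2)$.

\smallskip\noindent\emph{Step 3: conclusion.}
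Substituting $p=-\theta\mu d-\theta^2d$ and using \eqref{eq:H}, then Young's inequality,
\begin{align*}
\ip{d}{p}+\ip{\mu d}{\bar Hp}
&\le-\delta\theta\ip{d}{\mu d}-\theta^2\norm{d}^2+C\theta\norm{d}\big(\norm{p}+\theta\norm{\mu d}\big)\\
&\le-\delta\theta\ip{d}{\mu d}-\tfrac12\theta^2\norm{d}^2+C\big(\norm{p}^2+\theta^2\norm{\mu d}^2\big).
\end{align*}
Now $\norm{p}^2\le2\theta^2\norm{\mu d}^2+2\theta^4\norm{d}^2$ and $\norm{\mu d}^2\le C\ip{d}{\mu d}$. By Lemma~\ref{lem:gap}, $\norm{\Delta q}^2\le C\theta^2F(\zeta)$. So the right side of \eqref{eq:expansion} is at most
\[
-\theta(\delta-C\theta)\ip{d}{\mu d}-\theta^2\big(\tfrac12-C\theta^2\big)\norm{d}^2-\theta(1-C\theta)F(\zeta).
\]
Since $\delta\ge1/M$, the claim holds for $\theta\le1/C$ after enlarging $C$.
\end{proof}

\begin{proposition}\label{prop:iteration}
From an $M$-bounded state, the iteration ends after at most $C$ trials, and the accepted state satisfies
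\[
W(u,\ell)-W(u',\ell')\ge\Gamma/C .
\]
If moreover $\Gamma\le1/C$, then $\norm{\log u'-\log u}+\norm{\log x'-\log x}\le C\sqrt\Gamma$.
\end{proposition}

\begin{proof}
An accepted B-PnP step decreases $W$ by at least $\Gamma/2$. By Lemmas~\ref{lem:gap} and~\ref{lem:descent}, a safeguard trial with small $\theta$ decreases $W$ by at least $\theta^2\Gamma/C$, so it passes the test once $\theta\le1/C$. The accepted $\theta$ is therefore at least $1/(2C)$, which proves the first two claims. In both cases $z'=z_p$ with $\norm{p}\le C\sqrt\Gamma$ by Lemma~\ref{lem:gap}. The last claim follows from \eqref{eq:lip}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\noindent{\bf (i)}
Every state is $M$-bounded for some $M$. By Proposition~\ref{prop:iteration}, the algorithm is well defined and $(W_k)$ is non-increasing.

Let $u_{k_i}\to u^*\in\Omega$, and fix $M$ valid on a compact neighborhood of $u^*$. Since $W_{k_i}\ge\Psi(u_{k_i})\to\Psi(u^*)$, the sequence $(W_k)$ has a finite limit $W^*$. Whenever $u_k$ lies in this neighborhood,
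\begin{equation}\label{eq:local}
\norm{r(u_k)}^2\le C\Gamma_k,\qquad \Gamma_k\le C(W_k-W_{k+1})\le C(W_k-W^*).
\end{equation}
Hence $\Gamma_{k_i}\to0$, $r(u^*)=0$ and $W^*=\Psi(u^*)$.

\smallskip\noindent{\bf (ii)}
As $\Psi(u_k)\le W_k\le W_0$, compact sublevel sets provide a cluster point. From now on $C$ may also depend on $u^*$.

Let $\Phi(u,s)=\Psi(u)+s^2$ and $s_k=\sqrt{\Gamma_k}$, so that $\Phi(u_k,s_k)=W_k$ and $\Phi(u^*,0)=W^*$. The function $\Phi$ is definable and locally Lipschitz. By \eqref{eq:Psi}, the gradient of $\Psi$ with respect to $z$ equals $\nabla^2\eta(z)(r(u)/x)$ almost everywhere. Since $r$ is continuous, the nonempty set $\partial\Psi(u)$ lies in the ball of radius $C\norm{r(u)}$ for $u$ near $u^*$. With \eqref{eq:local}, this gives $\operatorname{dist}(0,\partial\Phi(u_k,s_k))\le Cs_k$ when $u_k$ is near $u^*$.

Let $V=\{u:\norm{\log u-\log u^*}\le2\varrho\}$ with $\varrho>0$ small. If $k$ is large and $u_k\in V$, then $s_k$ is small by \eqref{eq:local}. If in addition $W_k>W^*$, inequality \eqref{eq:KL} at $(u^*,0)$ applies to $(u_k,s_k)$. Writing $\varphi_k=\varphi(W_k-W^*)$, concavity yields
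\[
\varphi_k-\varphi_{k+1}\ge\varphi'(W_k-W^*)(W_k-W_{k+1})\ge s_k/C .
\]
If $W_k=W^*$, then $s_k=0$ and the bound $\varphi_k-\varphi_{k+1}\ge s_k/C$ still holds. By Proposition~\ref{prop:iteration}, for all large $k$ with $u_k\in V$,
\begin{equation}\label{eq:length}
s_k+\norm{\log u_{k+1}-\log u_k}+\norm{\log x_{k+1}-\log x_k}\le C(\varphi_k-\varphi_{k+1}).
\end{equation}
Choose a large $k_0$ with $\norm{\log u_{k_0}-\log u^*}\le\varrho$ and $C\varphi_{k_0}\le\varrho$. Summing \eqref{eq:length} shows by induction that $u_k\in V$ for all $k\ge k_0$. The left side of \eqref{eq:length} is then summable. Thus $(u_k)$ and $(x_k)$ have finite length and converge to $u^*$ and $x^*$.

For large $k$ we have $D_h(x_{k+1},x_k)\le Cs_k^2$. The rate follows from
\[
\min_{K/2\le k\le K}s_k\le\frac2K\sum_{k\ge K/2}s_k=o(1/K).
\]
If $\eta$ is convex, the optimality condition in \eqref{eq:prox} gives $\nabla h(u^*)-\nabla h(x^*)\in\partial\phi(x^*)$. Since $r(u^*)=0$, this vector equals $-\lambda\nabla f(x^*)$, so $x^*$ is critical.

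\smallskip\noindent{\bf (iii)}
For the step \eqref{eq:plain}, the new slope is $q'=\lambda Y(x)-1<0$, and $z'+\lambda a=q'/x$. Hence $z'<0$ and $c'=q'x'/x<0$. Since $\omega(t)\ge-t>0$ for $t<0$,
\[
D_\kappa(q',c')\le\sum_j\int_{q'_j}^{c'_j}\frac{t-q'_j}{-t}\,dt=\sum_j(q'_j-c'_j)+\ip{q'}{\xi'-\xi}.
\]
We insert this in \eqref{eq:W}, with $\ell'(\xi')=E(\xi)+\ip{q'}{\xi'-\xi}$ and $\ip{x'}{z'+\lambda a}=\sum_jc'_j$. Using $\eta(z')\ge\eta(z)+\ip{x}{z'-z}$, we find
\[
W(u',\ell')\le\ip{x}{z'+\lambda a}-\eta(z')-E(\xi)\le\Psi(u)=W-\Gamma .
\]
The step is therefore accepted.

Finally, any NoLip constant satisfies $L_f\ge x_j^2\partial_{jj}f(x)=\sum_iy_i\big(A_{ij}x_j/(Ax)_i\big)^2$ for all $x\in\Omega$ and all $j$. Letting $x_j\to\infty$ gives $L_f\ge L_*$. As $Y\le L_*$ everywhere, $\lambda L_f<1$ implies $\lambda Y(x_k)<1$ for all $k$. \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

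\subsection{Upper bound}

We have $f\ge0$, and the inequality $y_i\log(t/y_i)\le t/2$ for $t>0$ gives
\begin{equation}\label{eq:coercive}
\ip{a}{x}\le2f(x)+2\norm{y}_1 .
\end{equation}
On a problem of size at most $S$, we thus have, for all $u\in\Omega$,
\begin{equation}\label{eq:bounds}
\norm{c(u)}\le2\lambda f(x)+2S+S^2,\qquad \Psi(u)\ge\lambda f(x)+\inf g-S^2,
\end{equation}
where the second bound uses $D_h(x,u)\le n\Lambda$.

Suppose first that Assumption~\ref{ass:margin} holds. We have $\Gamma_0=D_\kappa(q_0,c_0)\le\norm{c_0-q_0}^2/\delta$, so $W_0-\inf g$ is bounded by a polynomial in $S$ and $1/\delta$. By $\Psi(u_k)\le W_0$ and \eqref{eq:bounds}, so are $\lambda f(x_k)$, $\norm{c(u_k)}$ and $W_0-\inf\Psi$. All states are then $M$-bounded with $M$ polynomial in $S$ and $1/\delta$. Lemma~\ref{lem:gap} and Proposition~\ref{prop:iteration} give
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\norm{r(u_k)}^2\le\operatorname{poly}(S,1/\delta),
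\end{equation}
with polynomially many calls per iteration.

Now let $\lambda\le\lambda^\star$. Set $t=\varepsilon/(8S^2)$, $\lambda'=(1-t)\lambda$ and $\delta=t/(4S)$. Proposition~\ref{prop:margin}(ii) with $\bar\lambda=(1-t/2)\lambda$ shows that Assumption~\ref{ass:margin} holds for the weight $\lambda'$. The problem with this weight still has size at most $S$. By \eqref{eq:sum}, polynomially many calls produce a point whose residual $r'$ for $\lambda'$ satisfies $\norm{r'}\le\varepsilon/2$. By \eqref{eq:residual}, its residual for $\lambda$ is
\[
r=r'+\frac{t}{1-t}\Big(r'-1+\frac xu\Big).
\]
Hence $\norm{r}\le\varepsilon/2+2t(\tfrac12+S^2)\le\varepsilon$. \qed

\subsection{Lower bound}

Let $P$ and $\varepsilon_0\le1$ be as in Theorem~\ref{thm:bcch}, and let $n=2N$. Take $A=\id$ and $\alpha=\lambda=1$, so that $a=\mathbf 1$ and $Y\equiv y$. Set
\[
y_j=0,\quad I_j=[\tfrac13,\tfrac12]\quad(j\le N),\qquad\qquad y_j=2,\quad I_j=[\tfrac32,2]\quad(j>N).
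\]
The first $N$ pixels will encode the minimizing variables of $P$, and the others the maximizing variables. In this subsection $C$ denotes absolute constants.

\smallskip\noindent{\bf Base denoiser}
Define a continuous function $\beta$ on $(0,\infty)$, and $\chi(t)=\beta(t)(1-1/t)$, by
\[
\begin{array}{c|ccccc}
t&(0,\frac13]&[\frac13,\frac12]&[\frac12,\frac32]&[\frac32,2]&[2,\infty)\\[2pt]\hline
\beta(t)/t&3/2&1/(1-t)&2&1/(t-1)&1\\
\chi(t)&\frac32(t-1)&-1&2(t-1)&1&t-1
\end{array}
\]
The function $\chi$ is nondecreasing and equals $y_j-1$ exactly on $I_j$. The potential $g_0(t)=\int_t^\infty(\beta(s)-s)s^{-2}ds$ is nonnegative, tends to $+\infty$ at $0$, and satisfies $\beta(t)=t-t^2g_0'(t)$.

\smallskip\noindent{\bf Perturbation}
Let $\tau=\varepsilon_0/100$. Let $\sigma_j$ increase from $0$ to $1$, with a continuous derivative that is constant within distance $\tau$ of $I_j$, zero beyond distance $2\tau$, and affine in between. The constant value is $1/(|I_j|+3\tau)\in[1,6]$. To the left of $I_j$ we have $\sigma_j\le9\tau$, and to the right $\sigma_j\ge1-9\tau$.

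Write $\sigma(u)=(\sigma_j(u_j))_j$, $b=1/\rho$ and $\nu=\nu_0\tau(1-b)$, where $\nu_0>0$ is a small absolute constant. We take
\[
g(u)=\sum_jg_0(u_j)+\nu P(\sigma(u)).
\]
Its denoiser is
\[
\B(u)=\beta(u)-\nu Q(u),\qquad Q_j(u)=u_j^2\,\sigma_j'(u_j)\,\partial_jP(\sigma(u)).
\]
One denoiser call is simulated by one query to $P$ and $\nabla P$. We have $|Q_j|\le C$, and $Q_j=0$ unless $u_j\in[\frac14,\frac34]\cup[\frac54,\frac94]$. Since $|\partial_jP|\le1$ and $\nabla P$ is $1$-Lipschitz, both $Q$ and $Q/u$ are $(C/\tau)$-Lipschitz as functions of $z$ and as functions of $\log u$.

For small $\nu_0$, the ratio $\B(u)/u$ therefore has entries in $[\frac12,3]$ and is $C$-Lipschitz in $\log u$. So $\B$ is $C$-regular, and with $u_0=\mathbf 1$ the problem has size $O(n)$. The sublevel sets of $\Psi$ are compact, by \eqref{eq:coercive} and because $g_0\to+\infty$ at $0$.

\smallskip\noindent{\bf Threshold}
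We check $\mathcal C(b)$. A pixel that is bright for $b$ has $u_j>1$, $x_j\ge\frac12$ and $0<z_j+b<z_j+1<1$. If moreover $Q_j\ne0$, then $z_j+1\ge\frac15$. Hence
\[
\frac{x_j}{z_j+b}\ge\frac{x_j}{z_j+1}+\frac{1-b}{2}\ge\frac{\beta(u_j)}{z_j+1}+\frac{1-b}2-C\nu .
\]
Up to an error of norm at most $C\nu/\tau$, the matrix $\nabla^2\eta$ is diagonal with entries $d\beta(u_j)/dz_j$. On bright pixels, almost everywhere,
\[
\frac{d\beta(u_j)}{dz_j}+\frac{\beta(u_j)}{z_j+1}=\frac1{z_j+1}\,\frac{d\chi(u_j)}{dz_j}\ge0 .
\]
The left side of \eqref{eq:C} for the weight $b$ is thus at least $\big(\frac{1-b}2-C\nu/\tau\big)\norm{v}^2$, which is nonnegative for small $\nu_0$. So $\lambda^\star\ge b$, that is, $\lambda\le\rho\lambda^\star$.

\smallskip\noindent{\bf Decoding}
Suppose that $\norm{r(u)}\le\varepsilon:=\nu\varepsilon_0/10$, and put $w=\sigma(u)$. By \eqref{eq:residual},
\[
r(u)_j=\big(\chi(u_j)+1-y_j\big)+\nu\,u_j(1-u_j)\,\sigma_j'(u_j)\,\partial_jP(w).
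\]
The first term is zero on $I_j$, negative to its left and positive to its right. Its modulus is at least $\tau$ when $\operatorname{dist}(u_j,I_j)\ge\tau$. The second term has modulus at most $C\nu$, and $C\nu+\varepsilon<\tau$ for small $\nu_0$. So each $u_j$ is within distance $\tau$ of $I_j$. There, the second term equals $\nu\gamma_jG_j(w)$ with $\gamma_j=u_j|1-u_j|\sigma_j'(u_j)\ge\frac15$. Three cases remain.
\begin{itemize}
\item If $u_j\in I_j$, then $|G_j(w)|\le\varepsilon_0/2$.
\item If $u_j$ is to the left of $I_j$, then $G_j(w)\ge-\varepsilon_0/2$ and $w_j\le9\tau$.
\item If $u_j$ is to the right of $I_j$, then $G_j(w)\le\varepsilon_0/2$ and $w_j\ge1-9\tau$.
\end{itemize}
As $|G_j|\le1$ and $9\tau\le\varepsilon_0$, inequality \eqref{eq:minmax} holds in each case. Thus $w$ is $\varepsilon_0$-stationary. For fixed $\rho$ we have $\varepsilon=n^{-O(1)}$, and Theorem~\ref{thm:bcch} concludes the proof. \qed

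\section{Proofs for Section~\ref{sec:application}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:prox}]
Assumption~\ref{ass:margin} holds by Proposition~\ref{prop:margin}(i). The sublevel sets of $\lambda f+\phi$ are closed by lower semicontinuity and bounded by \eqref{eq:coercive}, so they are compact subsets of $\B(\Omega)$. Strict convexity of $\eta$ makes the continuous map $\B$ injective. By invariance of domain, it is a homeomorphism from $\Omega$ onto $\B(\Omega)$. Hence $\Psi=(\lambda f+\phi)\circ\B$ has compact sublevel sets, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
Since $-u^2\nabla h(u)=u$, the definable potential $g+\epsilon h$ has denoiser $\B+\epsilon\id$. In this proof, $x$, $\eta$ and $\Psi$ refer to this denoiser.

Let $\bar\lambda=1/(R\norm{a}_\infty)$. A pixel that is bright for $\bar\lambda$ has $u_j>R$, and on this open set $x_j=-(1+\epsilon)/z_j$. The submatrix of $\nabla^2\eta$ on the bright pixels is therefore diagonal and positive, so $\mathcal C(\bar\lambda)$ holds. As $x\ge\epsilon u$, Proposition~\ref{prop:margin}(ii) with $\Lambda=1/\epsilon$ gives Assumption~\ref{ass:margin}.

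By saturation and Lipschitz continuity of $\nabla g$, both $g$ and $u\nabla g(u)$ are bounded. The entries of $x/u$ then stay in a compact subset of $(0,\infty)$, and $D_h(x,u)$ is bounded. With \eqref{eq:coercive},
\[
\Psi(u)\ge\epsilon\sum_j\Big(\frac{\lambda a_ju_j}{2}-\log u_j\Big)-\text{constant}.
\]
Thus $\Psi$ has compact sublevel sets, and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\end{document}
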